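# THE PRICE OF CHOOSING REGULARIZATION AND DISCRETIZATION JOINTLY IN LINEAR ILL-POSED PROBLEMS WITH RANDOM NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discretized Tikhonov regularization has two parameters, the penalty $\alpha$ and the number $n$ of data. We ask whether they can be chosen from the data as well as by an oracle who knows the solution. We consider solutions in the unit ball, operators with singular values of order $j^{-r}$, nested designs of optimal approximation order, and Gaussian noise of level $\delta$ whose covariance has trace at most $n^{1/p}$ on $n$-dimensional subspaces. For the worst design every estimator loses a factor of order $\delta^{-2/5}$, whatever $r$ and $p$ are. An explicit procedure loses no more, up to a logarithmic factor. If the design also obeys an inverse inequality of order $\rho$, the loss is bounded for $\rho<r+1/(2p)$. For $\rho>r+1/(2p)$ the worst-case loss is a power of $\delta$, and we determine its exponent.

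## 1. INTRODUCTION

Let $A\colon X\to Y$ be a compact injective operator between real separable Hilbert spaces. We wish to recover $x$ from

$$y_\delta=Ax+\delta\xi, \tag{1}$$

where $\xi$ is centered Gaussian noise. In computations one keeps the first $n$ coefficients of $y_\delta$ in some orthonormal system, the *design*, and applies Tikhonov regularization with parameter $\alpha$. The result $x_{\alpha,n}$ depends on two parameters.

Mathé and Pereverzev [13] point out that Lepskiĭ's strategy [10] needs a one-parameter family. For singular values of order $j^{-r}$ they therefore move along the curve $n\asymp\alpha^{-1/(2r)}$, and they show that this is optimal, up to a logarithm, on source sets with operator monotone index functions. An individual solution, however, may be recovered far better by a pair off this curve. So it is natural to ask:

*Is the coupling only a requirement of Lepskiĭ's method, or is there an obstruction to choosing $(\alpha,n)$ as well as an oracle?*

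There is an obstruction, and we determine its size. We keep the assumptions of [13] on the operator, the design and the noise class $\mathcal K_p$, where white noise has $p=1$. We impose no source condition, only $\|x\|\le1$. Let $\omega(x)$ be $\delta$ plus the error of the best pair $(\alpha,n)$, and put $\bar r:=r+1/(2p)$. We prove the following.

- For every such design the error $\min\{\omega^3/\delta^2,\sqrt\omega\}$ can be attained up to a factor of order $\sqrt{\log(1/\delta)}$. For the worst design no estimator does better. The largest loss against the oracle is $\delta^{-2/5}$, up to that factor.
- Suppose the design obeys an inverse inequality of order $\rho<\bar r$. Then the same procedure satisfies an oracle inequality over both parameters with a constant factor.
- For $\rho>\bar r$ the worst design with such an inverse inequality costs $\delta^{-\gamma}$, up to logarithmic factors, where

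$$\gamma=\min\Big\{\frac{\rho-\bar r}{2\rho-\bar r},\ \frac{2(\rho-r)}{5\rho-4r}\Big\}. \tag{2}$$

The procedure uses neither $\rho$ nor the covariance. The lower bounds hold even if the covariance is known. A polynomial loss occurs already in numerical differentiation from local averages on nonuniform partitions.

Rules which determine both parameters have been studied, for instance, in [1, 8, 9, 15], and a problem with two interdependent parameters is treated in [2]. The closest statement for random noise is Jahn's [9]. For the singular design it compares with the best pair for a whole source set, rather than for the solution at hand. Oracle inequalities for individual solutions are known for diagonal filters [5] and for ordered families [11, 16]; in particular, Li and Werner [11] remove the logarithm from the balancing principle for mildly ill-posed problems under white noise. The multi-parameter method of Goldenshluger and Lepski [7] uses commuting smoothers. Our family is in general neither ordered nor commuting. In the prediction norm, selection among affine estimators costs only an additive logarithmic term [3], so it matters that we measure the error in $X$. Inverse inequalities are a classical tool for projection methods [12, 14]. We are not aware of earlier lower bounds for the joint choice, or of an oracle inequality for it with general designs.

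The paper is organized as follows. Section 2 fixes the setting. Section 3 describes the procedure and states its error bound, whose proof is given in the Appendix. Section 4 contains the lower bounds, and in Section 5 we combine the two.

## 2. SETUP

**2.1. The noise.** The covariance $K$ of $\xi$ may be unknown. As in [13] it is restricted by the following condition, whose constant we absorb into $\delta$.

**Assumption 1.** *For a known $1\le p\le\infty$, every nonzero orthogonal projection $Q$ of finite rank obeys $\operatorname{trace}QKQ\le(\operatorname{rank}Q)^{1/p}$.*

We write $\mathcal K_p$ for this class. Its members have $\|K\|\le1$. For an operator $L\colon Y\to X$ of finite rank we define the norm

$$|L|_p:=\sup_{K\in\mathcal K_p}\big(\mathbf E\|L\xi\|^2\big)^{1/2}.$$

Singular values are denoted by $s_k(\cdot)$.

**Lemma 1.** *Let $d_1=1$ and $d_k=k^{1/p}-(k-1)^{1/p}$ for $k\ge2$. Then $|L|_p^2=\sum_kd_ks_k(L)^2$. In particular*

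$$k^{1/(2p)}s_k(L)\le|L|_p\le(\operatorname{rank}L)^{1/(2p)}\|L\|. \tag{3}$$

*Proof.* Let $P_k$ project onto the first $k$ eigenvectors of $L^*L$. Then

$$\operatorname{trace}LKL^*=\sum_k\big(s_k(L)^2-s_{k+1}(L)^2\big)\operatorname{trace}P_kKP_k\le\sum_kd_ks_k(L)^2 .$$

Equality holds if $K$ has these eigenvectors, with eigenvalues $d_k$. This $K$ belongs to $\mathcal K_p$, because the $d_k$ are nonincreasing. □

**2.2. Discrete data.** Let $Au_j=\sigma_jv_j$ be the singular value decomposition.

**Assumption 2.** *We have $\|A\|\le1$, and $\sigma_j\asymp j^{-r}$ for some $r>0$.*

A design is an orthonormal system $\psi=(\psi_1,\psi_2,\dots)$ in $Y$. Let $Q_n$ project onto $Y_n:=\operatorname{span}\{\psi_1,\dots,\psi_n\}$, with $Q_0=0$. Put $B_n:=Q_nA$ and $H_n:=B_n^*B_n$.

**Assumption 3.** *It holds that $\eta_n:=\|(I-Q_n)A\|\le C_1n^{-r}$ for $n\ge1$.*

So far these are the conditions of [13]. To grade the designs further we use

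$$\tau_n:=\min\{\|A^*y\|:\ y\in Y_n,\ \|y\|=1\}.$$

**Assumption 4** (inverse inequality of order $\rho$). *Either $\rho<\infty$ and $1/\tau_n\le C_2n^{\rho}$ for $n\ge1$, or $\rho=\infty$ and nothing is required.*

Since $\tau_n\le\sigma_n$, necessarily $\rho\ge r$. Throughout, $0<\delta\le1/2$. Constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $p$, $r$, $\rho$ and the constants in the assumptions.

**2.3. The error criterion.** For $\lambda=(\alpha,n)$ with $\alpha>0$ and $n\ge0$ let

$$R_\lambda:=(\alpha I+H_n)^{-1}B_n^*,\qquad S_\lambda:=R_\lambda A,\qquad T_\lambda:=I-S_\lambda,\qquad x_\lambda:=R_\lambda y_\delta .$$

For $\alpha=0$ we take the limits, so that $R_{0,n}$ is the Moore–Penrose inverse of $B_n$. We shall use these elementary facts.

- The operator $S_\lambda$ is self-adjoint, and $0\le S_\lambda\le I$.
- The nonzero singular values of $R_\lambda$ are $s/(\alpha+s^2)$, where $s$ runs through those of $B_n$. Hence $\|R_\lambda\|\le1/\tau_n$ and $\|R_\lambda\|\le 1/(2\sqrt\alpha)$.
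- As $\alpha$ increases, $\|T_\lambda x\|$ does not decrease, while $\|R_\lambda\|$ and $|R_\lambda|_p$ do not increase. All three are continuous in $\alpha\ge0$.

The error of an estimator $\hat x$ is $e(x,K,\hat x):=(\mathbf E\|\hat x-x\|^2)^{1/2}$. For Tikhonov regularization,

$$e_\lambda(x):=\sup_{K\in\mathcal K_p}e(x,K,x_\lambda)=\big(\|T_\lambda x\|^2+\delta^2|R_\lambda|_p^2\big)^{1/2}.$$

For $p=1$ this is the exact error under white noise.

**Definition 1.** The *oracle error* at $x$ is $\omega(x):=\delta+\inf_\lambda e_\lambda(x)$. The *price of the joint choice* is

$$\Pi(\psi,\delta):=\inf_{\hat x}\ \sup_{K\in\mathcal K_p}\ \sup_{\|x\|\le1}\ \frac{e(x,K,\hat x)}{\omega(x)},$$

where the infimum is over all estimators based on $y_\delta$.

The term $\delta$ is added because the infimum over $\lambda$ vanishes at $x=0$. By homogeneity, a ball of another radius only rescales $\delta$. For $\rho\ge\bar r$ we put

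$$\theta:=\min\Big\{\frac{\rho}{\bar r}-1,\ 2-\frac{2r}{\rho}\Big\},\qquad\gamma:=\frac{\theta}{2\theta+1}. \tag{4}$$

This agrees with (2). For $\rho=\infty$ it gives $\theta=2$ and $\gamma=2/5$.

## 3. THE ADAPTIVE PROCEDURE

**3.1. Description of the procedure.** We sort the pairs by the size of their noise term. The *levels* are $t=1,2,4,\dots,\bar t$, where $\bar t$ is the smallest power of two with $\delta\bar t\ge1$. For each level let

$$\alpha_t(n):=\min\{\alpha\ge0:\ |R_{\alpha,n}|_p\le t\},\qquad\Gamma_t:=\{(\alpha_t(n),n):\ 0\le n\le t^{1/\bar r}\},$$

and

$$\kappa_t^2:=(14+4/\bar r)\log(2t),\qquad\varepsilon_t:=\delta\Big(t+\kappa_t\max_{\lambda\in\Gamma_t}\|R_\lambda\|\Big).$$

As $t$ grows, $\alpha_t(n)$ does not increase. Hence $\varepsilon_t$ increases, and $\delta t\le\varepsilon_t\le2\kappa_t\delta t$.

A candidate $z\in X$ is judged by its regularized residuals

$$g_\lambda(z):=R_\lambda(y_\delta-Az)=x_\lambda-S_\lambda z .$$

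**Definition 2.** The element $z$ *passes level $t$* if for all $\lambda,\mu\in\Gamma_t$ we have

$$\|z\|\le1+2\varepsilon_t,\qquad\|g_\lambda(z)\|\le3\varepsilon_t, \tag{5}$$

$$\big|\langle z,g_\lambda(z)-g_\mu(z)\rangle\big|\le\kappa_t\delta\|(R_\lambda-R_\mu)^*z\|+2\varepsilon_t\|(S_\lambda-S_\mu)z\|+8\varepsilon_t^2 . \tag{6}$$

A pair $\lambda\in\Gamma_t$ is *accepted at level $t$* if $x_\lambda$ passes all levels $t'\ge t$.

The procedure takes the lowest level at which some pair is accepted. Among the pairs accepted there, $\hat\lambda$ is the one with the smallest $n$, and $\hat x:=x_{\hat\lambda}$. If no pair is accepted, then $\hat x:=0$.

*Remark 1.* The procedure needs $\delta$, $p$, $r$, at most $(2/\delta)^{1/\bar r}$ data, and the Gram matrix of the corresponding elements $A^*\psi_i$. Acceptance against all higher levels is Lepskiĭ's idea [10], and level-dependent thresholds are used in [11, 16]. The quantity $x_\lambda-S_\lambda x_\mu$ tested in (5) is the comparison of [7]. Test (6) compares two estimators through a scalar statistic, in the spirit of [6]. It is used here in place of commutativity.

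**3.2. The oracle inequality.**

**Theorem 1.** *Let Assumptions 1–4 hold, let $\|x\|\le1$, and write $\omega=\omega(x)$. The following bounds hold uniformly for $K\in\mathcal K_p$.*

1. *If $\rho<\bar r$, then $e(x,K,\hat x)\le C\omega$.*
2. *If $\bar r\le\rho\le\infty$, then*

$$e(x,K,\hat x)\le C\sqrt{\log(1/\delta)}\ \min\Big\{\sqrt\omega,\ \omega\Big(\frac\omega\delta\Big)^{\theta}\Big\}.$$

The proof is given in the Appendix.

*Remark 2.* For $\rho<\bar r$, the first assertion and [13, Theorem 3] give the rates of [13] without the logarithmic factor, for source sets contained in the unit ball. For $\rho\geq\bar r$ we make no claim of optimality on source sets.

*Remark 3.* Staying on the curve $n\asymp\alpha^{-1/(2r)}$ can cost at least $\delta^{-1/2}$. Let $\delta$ be small and $N\asymp\delta^{-1/(r+\bar r)}$. Take the design that starts with $(v_1\pm v_N)/\sqrt2$ and continues with the remaining $v_j$ in order. For $x=A^*\psi_1$ the pair $(0,1)$ gives $\omega(x)\lesssim\delta$, so our procedure has error $\lesssim\delta\sqrt{\log(1/\delta)}$. On the curve, either $\alpha\ge\sigma_N^2$ and the bias is $\gtrsim\sigma_N$, or $n\gtrsim N$ and the noise term is $\gtrsim\delta N^{\bar r}$ by (11) below. In both cases $e_\lambda(x)\gtrsim\delta^{r/(r+\bar r)}\ge\sqrt\delta$.

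## 4. LOWER BOUNDS

**4.1. Reduction to two solutions.** We use Le Cam's two-point argument in the following form.

**Lemma 2.** *Let $v:=A(x-x')$ obey $0<\|v\|\le\delta$, and suppose that $Kv=v$. Then every estimator has*

$$\max\{e(x,K,\hat x),\ e(x',K,\hat x)\}\ge\|x-x'\|/4 .$$

*Proof.* The noise coordinate along $v$ is standard normal and independent of the noise in $v^\perp$. So deciding between $x$ and $x'$ amounts to testing $N(0,1)$ against $N(d,1)$ with $d\le1$. The two error probabilities of any test add up to more than $0.6$. Apply this to the test which picks the solution nearer to $\hat x$. Under one of the two solutions, $\|\hat x-x\|$, respectively $\|\hat x-x'\|$, is at least $\|x-x'\|/2$ with probability at least $0.3$. □

The condition $Kv=v$ holds for white noise. It also holds for the projection onto $v$, which lies in every $\mathcal K_p$.

**4.2. Unfavorable designs.** The simplest case shows the mechanism. Choose $N$ with $\sigma_N\asymp\delta^{3/5}$, let $\psi_1$ be proportional to $v_1+\delta^{-1/5}v_N$, and let $Y_2=\operatorname{span}\{v_1,v_N\}$. Consider two solutions:

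- $x'=\sigma_1u_1+\delta^{-1/5}\sigma_Nu_N$ is recovered from one datum with $\alpha=0$;
- $x=\sigma_1u_1$ is recovered from two data with $\alpha=\delta^{4/5}$.

Both errors are $O(\delta^{4/5})$. Yet $\|x-x'\|\asymp\delta^{2/5}$, while $\|A(x-x')\|\asymp\delta$. To respect an inverse inequality, the component $u_1$ has to be spread over several dyadic frequencies.

**Theorem 2.** *Let $A$ obey Assumption 2, and let $\bar r<\rho\le\infty$. For all $\delta\le a\le1$ there are*

- *a design obeying Assumptions 3 and 4, with constants independent of $\delta$ and $a$,*
- *a covariance $K\in\mathcal K_p$, which can be taken as $K=I$ if $p=1$,*
- *elements $x,x'$ of the unit ball with $\omega(x),\omega(x')\le Ca$,*

*such that every estimator, even one that knows $K$ and uses all of $y_\delta$, has*

$$\max\{e(x,K,\hat x),\ e(x',K,\hat x)\}\ge c\,\min\Big\{\sqrt a,\ a\Big(\frac a\delta\Big)^\theta\Big\}.$$

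*In the single case $p=\infty$, $\rho=2r$, the bound $Ca$ is to be replaced by $Ca\sqrt{\log(1/\delta)}$.*

*Proof.* Put $t:=a/\delta$ and $\Lambda:=\min\{t^\theta,a^{-1/2}\}\ge1$. Define

$$m:=\lceil t^{1/\rho}\rceil,\qquad L:=\lceil\rho^{-1}\log_2\Lambda\rceil,\qquad n:=2^Lm,\qquad N:=n+\lceil(\Lambda t)^{1/r}\rceil .$$

Let $J:=\{m,2m,4m,\dots,n\}$, and let $b_j:=(m/j)^\rho$ for $j\in J$. For $\rho=\infty$ this means $m=n=1$ and $b_1=1$. For $\rho<\infty$ we have $m^\rho\asymp t$ and $n^\rho\asymp\Lambda t$. In both cases $\Lambda\le t^\theta$ and (4) yield

$$\sigma_N\asymp\frac1{\Lambda t},\qquad n^{\bar r}\lesssim t,\qquad m^{2r}\lesssim\frac{t^2}{\Lambda}. \tag{7}$$

Set

$$f:=\sum_{j\in J}b_ju_j,\qquad f':=f+\frac{u_N}{\Lambda},\qquad w:=\sum_{j\in J}\frac{b_j}{\sigma_j}v_j+\frac{v_N}{\Lambda\sigma_N}.$$

Then $A^*w=f'$, and $1\le\|f\|\le\|f'\|\lesssim1$.

*The design.* We take

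$$Y_k:=\begin{cases}\operatorname{span}\{v_1,\dots,v_{k-1},w\},& m\le k<N,\\ \operatorname{span}\{v_1,\dots,v_k\},&\text{otherwise.}\end{cases} \tag{8}$$

These spaces are nested and $\dim Y_k=k$, so they define a design. Since $Y_k$ contains $v_1,\dots,v_{k-1}$, we have $\eta_k\le\sigma_k$. This is Assumption 3.

For $m\le k<N$ let $w_k$ be the part of $w$ orthogonal to $v_1,\dots,v_{k-1}$. By (7), $\|w_k\|\asymp t$. The singular values of $B_k$ are

$$\sigma_1,\ \dots,\ \sigma_{k-1}\quad\text{and}\quad\|A^*w_k\|/\|w_k\| .$$

Suppose $\rho<\infty$. If $m\le k\le n$, then some $j\in J$ lies in $[k,2k)$, and the last value is $\gtrsim b_j/t\gtrsim k^{-\rho}$. If $n<k<N$, it equals $\sigma_N\asymp n^{-\rho}\ge k^{-\rho}$. For all other $k$ we have $\tau_k=\sigma_k$. Thus Assumption 4 holds.

*The two solutions.* Let $x:=c_0a\Lambda^2f$ and $x':=c_0a\Lambda^2f'$. Since $a\Lambda^2\le1$, both lie in the unit ball if the constant $c_0$ is small. For small $c_0$ we also have

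$$\|x-x'\|=c_0a\Lambda,\qquad\|A(x-x')\|=c_0a\Lambda\sigma_N\le\delta .$$

Lemma 2 gives the asserted lower bound. It remains to estimate the oracle errors.

For $x'$ we use the pair $(0,m)$. There is no bias, because $x'\in A^*Y_m$. By (3) and (7),

$$|R_{0,m}|_p\le\frac{m^{1/(2p)}}{\sigma_m}+\frac{\|w\|}{\|f'\|}\lesssim t .$$

Hence $\omega(x')\lesssim\delta t=a$.

For $x$ we use the pair $\lambda=(\alpha,n+1)$ with $\alpha=1/(\Lambda t^2)$. Here $Y_{n+1}=\operatorname{span}\{v_1,\dots,v_n,v_N\}$, so that

$$|R_\lambda|_p\le\frac{n^{1/(2p)}}{\sigma_n}+\frac{\sigma_N}{\alpha}\lesssim t,\qquad\|T_\lambda f\|\le\alpha\Big(\sum_{j\in J}\frac{b_j^2}{\sigma_j^4}\Big)^{1/2}.$$

We claim that the square root is $\lesssim t^2/\Lambda$.

- For $\rho=\infty$ this is immediate from (7).
- For finite $\rho\ne2r$, the numbers $b_j/\sigma_j^2\asymp m^\rho j^{2r-\rho}$ behave like a geometric progression along $J$, with ratio different from one. The first is of order $m^{2r}$ and the last of order $n^{2r}/\Lambda$. Both are $\lesssim t^2/\Lambda$ by (7).
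- For $\rho=2r$ the square root is of order $t\sqrt{L+1}$. If $p<\infty$, then $\theta<1$, and this is $\lesssim t^{2-\theta}\le t^2/\Lambda$. If $p=\infty$, then $\theta=1$, and the claim holds with the extra factor $\sqrt{L+1}\lesssim\sqrt{\log(1/\delta)}$.

Consequently $\|T_\lambda f\|\lesssim\Lambda^{-2}$ and $\omega(x)\lesssim a$, with the extra factor in the exceptional case. □

## 5. OPTIMALITY OF THE ADAPTIVE PROCEDURE

Theorems 1 and 2 match, up to logarithmic factors, for every size of the oracle error. In terms of the price they read as follows.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and consider designs obeying Assumptions 3 and 4.*

1. *If $\rho<\bar r$, then $\Pi(\psi,\delta)\le C$ for every such design.*
2. *If $\bar r\le\rho\le\infty$, then $\Pi(\psi,\delta)\le C\delta^{-\gamma}\sqrt{\log(1/\delta)}$ for every such design.*
3. *If $\bar r<\rho\le\infty$, then for each $\delta$ some such design, with constants independent of $\delta$, has $\Pi(\psi,\delta)\ge c\,\delta^{-\gamma}$. For $p=\infty$, $\rho=2r$ this bound is to be divided by $\sqrt{\log(1/\delta)}$.*
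4. *If $\bar r<\rho\le\infty$, then there is a single such design with*

$$\limsup_{\delta\to0}\frac{\log\Pi(\psi,\delta)}{\log(1/\delta)}=\gamma .$$

*In particular, under Assumptions 1–3 alone the largest possible exponent is $2/5$.*

*Proof.* The first two assertions follow from Theorem 1, since

$$\min\{\omega^{-1/2},(\omega/\delta)^\theta\}\le(\omega^{-1/2})^{2\gamma}\big((\omega/\delta)^\theta\big)^{1-2\gamma}=\delta^{-\gamma}.$$

The third is Theorem 2 with $a=\delta^{2\gamma}$.

For the last assertion, let first $\rho<\infty$. The construction (8) differs from the singular design only for $m\le k<N$, and $m\to\infty$ as $\delta\to0$ when $a=\delta^{2\gamma}$. Choose $\delta_i\to0$ so fast that $m_{i+1}>N_i$, and make all these modifications at once. The spaces remain nested. The estimates for $\eta_k$, $\tau_k$ and the oracle errors are unchanged. So the bound of the third assertion holds for this one design at every $\delta_i$.

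For $\rho=\infty$, use in step $i$ the construction for a finite $\rho_i>2\bar r$, where $\rho_i\to\infty$. Take $\delta_i$ so small that, in addition, the constant in the lower bound exceeds $\delta_i^{1/i}$. We still have $\eta_k\le\sigma_k$ for all $k$, and the exponents tend to $2/5$. In both cases the second assertion gives the reverse inequality. □

Whether the factor $\sqrt{\log(1/\delta)}$ in the second assertion can be removed is left open.

**Example 1** (numerical differentiation). Let $Ax(s)=\int_0^sx$ on $L_2(0,1)$, and let the noise be white. Then $r=1$ and $\bar r=3/2$. Let $Y_n$ consist of the step functions on nested partitions into $n$ intervals, so that the data are local averages.

Assumption 3 holds if the longest interval has length $O(1/n)$. Since $A^*Y_n$ consists of piecewise linear functions, Assumption 4 holds if the shortest interval has length $\gtrsim n^{-\rho}$. For $\rho<3/2$, and in particular for the Haar system, both parameters can therefore be chosen at a bounded price.

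Without a restriction on the shortest interval this fails. Let $\delta$ be small, $\ell=\delta^{8/9}$ and $\ell'=\delta^{2/3}$. Insert first the knot $1-\ell$, then $1-\ell'$, and from then on halve a longest interval. All intervals have length at most $8/n$, so Assumption 3 holds. Consider the ramps

$$z_\ell(s):=\min\{1,(1-s)/\ell\}=A^*\big(\ell^{-1}\mathbf 1_{[1-\ell,1]}\big)(s)$$

and $z_{\ell'}$. They obey

$$\|z_\ell-z_{\ell'}\|\asymp\sqrt{\ell'}=\delta^{1/3},\qquad\|A(z_\ell-z_{\ell'})\|\le(\ell')^{3/2}=\delta .$$

For $y=c+c'\ell^{-1}\mathbf 1_{[1-\ell,1]}$ we have $A^*y(s)=c(1-s)+c'$ on $[0,1/2]$. Hence $\tau_2\gtrsim\sqrt\ell$, and the pair $(0,2)$ gives $\omega(z_\ell)\lesssim\delta/\sqrt\ell=\delta^{5/9}$.

Next let $f$ be affine on $[0,1-\ell']$ and zero elsewhere, chosen so that $Af$ has mean zero on this interval and the value $1/\ell'$ at its right end. Then $\|f\|\lesssim1/\ell'$ and $H_3f=z_{\ell'}$. Therefore $\|T_{\alpha,3}z_{\ell'}\|\lesssim\alpha/\ell'$. Moreover $s_2(B_3)\ge\tau_2$, and testing with the preimage of $z_\ell-z_{\ell'}$ under $A^*$ gives $s_3(B_3)\lesssim\sqrt{\ell\ell'}$. With $\alpha=\delta^{11/9}$ we obtain

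$$\omega(z_{\ell'})\lesssim\frac{\alpha}{\ell'}+\frac{\delta}{\sqrt\ell}+\frac{\delta\sqrt{\ell\ell'}}{\alpha}\asymp\delta^{5/9}.$$

By Lemma 2 this design has $\Pi(\psi,\delta)\gtrsim\delta^{-2/9}$.

## APPENDIX: PROOF OF THE ORACLE INEQUALITY

We fix $x$ with $\|x\|\le1$ and $K\in\mathcal K_p$. The first lemma shows that the finite sets $\Gamma_t$ suffice.

**Lemma 3.** *There are a level $t_*$ and a pair $\lambda\in\Gamma_{t_*}$ with $\|T_\lambda x\|\le\delta t_*\lesssim\omega(x)$.*

*Proof.* Write $\omega=\omega(x)$. It is enough to find $(\alpha,n)$ and a constant $C_3\ge1$ with

$$\max\big\{\|T_{\alpha,n}x\|,\ \delta|R_{\alpha,n}|_p,\ \delta n^{\bar r}\big\}\le C_3\omega . \tag{9}$$

Indeed, let $t_*$ be the smallest power of two with $\delta t_*\ge C_3\omega$. If $t_*\le\bar t$, then $(\alpha_{t_*}(n),n)$ belongs to $\Gamma_{t_*}$, and $\alpha_{t_*}(n)\le\alpha$. Otherwise we take $t_*=\bar t$ and $n=0$ instead.

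Choose $\alpha>0$ and $n_0$ with $e_{\alpha,n_0}(x)\le\omega$. If $\alpha\ge1$ or $n_0=0$, then $\|x\|\le2\omega$, and (9) holds with $n=0$. Otherwise put

$$n:=\min\{n_0,\lceil\alpha^{-1/(2r)}\rceil\}. \tag{10}$$

Then $n\le n_0$ and $\alpha\lesssim n^{-2r}$. We show that these two properties imply

$$n^{\bar r}\lesssim1+|R_{\alpha,n_0}|_p . \tag{11}$$

Since $\|A-B_{n_0}\|\le C_1n^{-r}$, there is a constant $q\in(0,1)$ such that $\sigma_j/2\le s_j(B_{n_0})\le\sigma_j$ for $j\le qn$. If $qn<4$, then (11) is trivial. If $qn\ge4$, then at least $qn/4$ indices $j$ lie in $[qn/2,qn]$. For each of them $s_j(B_{n_0})\asymp n^{-r}$, which yields a singular value $\gtrsim n^r$ of $R_{\alpha,n_0}$. Now (3) gives (11).

If $n=n_0$, this proves (9). If $n<n_0$, then $n^{-2r}\le\alpha$ by (10). Hence $\|H_{n_0}-H_n\|\le\eta_n^2\le C_1^2\alpha$, and the identity

$$T_{\alpha,n}=\big(I+(\alpha I+H_n)^{-1}(H_{n_0}-H_n)\big)T_{\alpha,n_0}$$

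gives $\|T_{\alpha,n}x\|\le(1+C_1^2)\omega$. Finally $|R_{\alpha,n}|_p\le n^{1/(2p)}\alpha^{-1/2}\le n^{\bar r}$, so (9) follows from (11). □

Let $\Omega_t$ be the event that, for all $\lambda,\mu\in\Gamma_t$,

$$\delta\|R_\lambda\xi\|\le\varepsilon_t,\qquad|\langle\xi,(R_\lambda-R_\mu)^*x\rangle|\le\kappa_t\|(R_\lambda-R_\mu)^*x\| .$$

**Lemma 4.** *We have $P(\Omega_t^c)\le12t^{-7}$. On $\Omega_t$, every $z$ with $\|z-x\|\le2\varepsilon_t$ passes level $t$.*

*Proof.* A centered Gaussian vector $Z$ with covariance $\Sigma$ obeys

$$P\big(\|Z\|>\mathbf E\|Z\|+\kappa\|\Sigma\|^{1/2}\big)\le e^{-\kappa^2/2},$$

see [4, Theorem 5.6]. Recall that $\|K\|\le1$, and that $|R_\lambda|_p\le t$ on $\Gamma_t$. So each condition of the first kind fails with probability at most $e^{-\kappa_t^2/2}$. By the Gaussian tail bound, each condition of the second kind fails with at most twice this probability. Since $\#\Gamma_t\le2t^{1/\bar r}$, the first claim follows.

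Now write $\varepsilon=\varepsilon_t$ and $\kappa=\kappa_t$. On $\Omega_t$, the residual $g_\lambda(z)=S_\lambda(x-z)+\delta R_\lambda\xi$ has norm at most $3\varepsilon$. Also $\|z\|\le1+2\varepsilon$, so (5) holds. With $D=R_\lambda-R_\mu$ and $E=S_\lambda-S_\mu$ we have

$$\langle z,g_\lambda(z)-g_\mu(z)\rangle=\langle Ez,x-z\rangle+\delta\langle z-x,D\xi\rangle+\delta\langle D^*x,\xi\rangle .$$

The first two terms are bounded in modulus by $2\varepsilon\|Ez\|$ and $4\varepsilon^2$. Since $\kappa\delta\|D\|\le2\varepsilon$, the third is bounded by $\kappa\delta\|D^*x\|\le\kappa\delta\|D^*z\|+4\varepsilon^2$. This is (6). □

The next lemma exploits that the spaces $Y_n$ are nested. It is responsible for the exponent $2/5$.

**Lemma 5.** *Let $\lambda=(\alpha,n)$ and $\mu=(\beta,m)$ with $m\le n$. Then for all $z\in X$,*

$$\|T_\lambda S_\mu z\|\le\Big(1+\|R_\lambda\|\big(\eta_m+\|R_\mu\|\eta_m^2\big)\Big)\|T_\lambda z\| .$$

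*Proof.* By continuity we may assume $\alpha,\beta>0$. Put

$$G:=H_n-H_m=B_n^*(I-Q_m)A .$$

Then $\|G\|\le\eta_m^2$. The range of $R_\mu^*$ lies in $Y_m\subset Y_n$, so $S_\mu=A^*R_\mu^*=B_n^*R_\mu^*$. As $S_\mu$ commutes with $H_m$, we obtain

$$S_\mu(\alpha I+H_n)-(\alpha I+H_n)S_\mu=S_\mu G-GS_\mu=B_n^*\big(R_\mu^*G-(I-Q_m)AS_\mu\big).$$

Multiply by $(\alpha I+H_n)^{-1}$ from the left and by $T_\lambda=\alpha(\alpha I+H_n)^{-1}$ from the right. This gives

$$T_\lambda S_\mu=\Big(S_\mu+R_\lambda\big(R_\mu^*G-(I-Q_m)AS_\mu\big)\Big)T_\lambda ,$$

and the assertion follows. □

We can now compare two candidates which are well approximated by different pairs. We set $1/\tau_0:=0$.

**Proposition 1.** *Let $z$ and $z'$ pass level $t$, and write $\varepsilon=\varepsilon_t$, $\kappa=\kappa_t$. Suppose that $\|T_\lambda z\|\le3\varepsilon$ and $\|T_\mu z'\|\le3\varepsilon$, where $\lambda=(\alpha,n)$ and $\mu=(\beta,m)$ lie in $\Gamma_t$ and $m\le n$. Then*

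$$\|z-z'\|\lesssim\varepsilon+\min\Big\{\sqrt\varepsilon,\ \ \frac{\kappa\delta}{\tau_n},\ \ \varepsilon t\big(\eta_m+\|R_\mu\|\eta_m^2\big)\Big\}. \tag{12}$$

*Proof.* Let $h=z-z'$. For $\nu\in\Gamma_t$ we have $S_\nu h=g_\nu(z')-g_\nu(z)$. Hence $\|S_\nu h\|\le6\varepsilon$ by (5).

The identity

$$h=S_\lambda h+T_\lambda z-T_\lambda T_\mu z'+T_\lambda S_\mu h-T_\lambda S_\mu z$$

shows that $\|h\|\le18\varepsilon+\|T_\lambda S_\mu z\|$. Lemma 5 and $\|R_\lambda\|\le t$ give the third bound in (12).

For the other two, let $D=R_\lambda-R_\mu$ and $E=DA=S_\lambda-S_\mu$. Then

$$Ez-h=T_\mu z'-T_\lambda z-S_\mu h,\qquad Ez'-h=T_\mu z'-T_\lambda z-S_\lambda h,$$

so that

$$\|Ez-h\|\le12\varepsilon,\qquad\|Ez'-h\|\le12\varepsilon . \tag{13}$$

Let $F(z):=\langle z,g_\lambda(z)-g_\mu(z)\rangle$ be the statistic in (6). We have $g_\lambda(z')-g_\mu(z')=g_\lambda(z)-g_\mu(z)+Eh$, and $E$ is self-adjoint. Thus (5) and (13) yield

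$$F(z')-F(z)=\langle Ez',h\rangle-\langle h,g_\lambda(z)-g_\mu(z)\rangle\ge\|h\|^2-18\varepsilon\|h\| .$$

Bounding $|F(z)|$ and $|F(z')|$ by (6) and (13), we arrive at

$$\|h\|^2\le22\varepsilon\|h\|+64\varepsilon^2+\kappa\delta\big(\|D^*z\|+\|D^*z'\|\big). \tag{14}$$

We estimate the last term in two ways. First, $\kappa\delta\|D\|\le2\varepsilon$ and (5) bound it by $4\varepsilon(1+2\varepsilon)$. Then (14) gives $\|h\|\lesssim\varepsilon+\sqrt\varepsilon$.

Second, $D^*z$ lies in $Y_n$ and $A^*D^*z=Ez$. Hence

$$\|D^*z\|\le\|Ez\|/\tau_n\le(\|h\|+12\varepsilon)/\tau_n,$$

and the same bound holds for $z'$. Then (14) gives $\|h\|\lesssim\varepsilon+\kappa\delta/\tau_n$. □

*Proof of Theorem 1.* For each level put

$$\Delta_t:=\begin{cases}\delta t,&\rho<\bar r,\\ \kappa_t\min\{\sqrt{\delta t},\ \delta t^{1+\theta}\},&\rho\ge\bar r .\end{cases}$$

*Step 1. Both $\varepsilon_t$ and the right-hand side of (12) are $\lesssim\Delta_t$.*

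If $\rho<\infty$, then $\|R_\lambda\|\le1/\tau_n\lesssim t^{\rho/\bar r}$ for $\lambda=(\alpha,n)\in\Gamma_t$. For $\rho<\bar r$ we have $\kappa_tt^{\rho/\bar r}\lesssim t$. So $\varepsilon_t$ and $\kappa_t\delta/\tau_n$ are both $\lesssim\delta t$, as claimed.

Let $\rho\ge\bar r$. Since $\varepsilon_t\le2\kappa_t\delta t$ and $\delta t<2$, we have $\varepsilon_t\lesssim\Delta_t$. The first bound in (12) is then $\lesssim\kappa_t\sqrt{\delta t}$. It remains to obtain $\kappa_t\delta t^{1+\theta}$.

If $\theta=\rho/\bar r-1$, this comes from the second bound in (12). Otherwise $\theta=2-2r/\rho<\rho/r-1$, which forces $\rho>2r$ and $\theta>1$. For $\rho<\infty$ and $m\ge1$, Assumptions 3 and 4 give

$$\|R_\mu\|\eta_m^2\le t^{1-2r/\rho}\,\tau_m^{-2r/\rho}\,\eta_m^2\lesssim t^{\theta-1}.$$

For $\rho=\infty$ or $m=0$ the bound $\|R_\mu\|\eta_m^2\le t^{\theta-1}$ is obvious. Together with $\eta_m\le1$, the third bound in (12) is therefore $\lesssim\varepsilon_tt^\theta\lesssim\kappa_t\delta t^{1+\theta}$.

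*Step 2. A bound for each realization.*

Let $t_*$ be as in Lemma 3. Let $t^\circ$ be the smallest level $t\ge t_*$ such that $\Omega_{t'}$ occurs for all $t'\ge t$. If there is none, put $t^\circ=\bar t$. We claim that

$$\|\hat x-x\|\lesssim\Delta_{t^\circ}. \tag{15}$$

If $t^\circ=\bar t$, then $\|\hat x\|\le1+2\varepsilon_{\bar t}$ by construction. As $\varepsilon_{\bar t}\ge1$, we get $\|\hat x-x\|\le4\varepsilon_{\bar t}\lesssim\Delta_{\bar t}$.

Now let $t^\circ<\bar t$. Raising the level while keeping $n$ fixed does not increase $\alpha$, and so does not increase the bias. By Lemma 3 there is thus a pair $\lambda\in\Gamma_{t^\circ}$ with $\|T_\lambda x\|\le\varepsilon_{t^\circ}$. Since $\Omega_{t^\circ}$ occurs, $\|x_\lambda-x\|\le2\varepsilon_{t^\circ}$. By Lemma 4 and the monotonicity of $\varepsilon_t$, this pair is accepted at level $t^\circ$.

Hence $\hat\lambda$ is selected at a level $\hat t\le t^\circ$, and $\hat x$ passes both $\hat t$ and $t^\circ$. In particular

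$$\|T_{\hat\lambda}\hat x\|=\|g_{\hat\lambda}(\hat x)\|\le3\varepsilon_{\hat t}\le3\varepsilon_{t^\circ}.$$

The same bound holds for the pair in $\Gamma_{t^\circ}$ that has the same $n$ as $\hat\lambda$. By Lemma 4, $x$ itself passes level $t^\circ$. Proposition 1 therefore applies to $x$ and $\hat x$, in one order or the other, and Step 1 gives (15).

*Step 3. Taking expectations.*

For $t>t_*$, the event $\{t^\circ=t\}$ is contained in $\Omega_{t/2}^c\cup\Omega_t^c$. By Lemma 4 its probability is $\lesssim t^{-7}$. Summing over the powers of two yields

$$\mathbf E(t^\circ)^6\lesssim t_*^6\lesssim(\omega(x)/\delta)^6 .$$

Since $2(1+\theta)\le6$ and $\kappa_t\le\kappa_{\bar t}\lesssim\sqrt{\log(1/\delta)}$, both assertions follow from (15) and Jensen's inequality. □
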